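\documentclass[manuscript,nonacm]{acmart}
\usepackage{amsmath,amsthm,enumitem}

\newtheorem{mech}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\VTV}{V_{\mathrm{TV}}}
\newcommand{\VMT}{V_{\mathrm{MT}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{The Price of Advertiser Splitting in Fair Sponsored Search Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fair ad auction gives low bids some chance of winning, so an advertiser may gain by dividing its bid among several identities. Chawla, Ilvento, and Jagadeesan asked that fair auctions resist such splitting, and observed that their proportional mechanisms do. We determine what this requirement costs, over all symmetric mechanisms that use only the current bids and always fill the slot.

First, a split-proof mechanism with total variation fairness exists if and only if the bid ratio constraint satisfies $f(d)\le\frac{1+d}{1-d}$ for all $d$. On this curve the only such mechanism allocates in proportion to the bids, even under the weaker notion of multiple-task fairness. Second, for the constraints $f_l(d)=(\frac{1+d}{1-d})^{1/l}$ we find the optimal fair value up to absolute constants, for both fairness notions, every $l\ge1$, and every number $k$ of advertisers. Under total variation fairness it is exactly $2/(\sqrt k+1)$ at $l=1$, and $(1+o(1))(l-1)/\ln k$ for fixed $l>1$, where earlier split-proof mechanisms lose a power of $k$. Under multiple-task fairness it is bounded below independently of $k$ exactly when $l>1$.
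\end{abstract}

\maketitle

\section{Introduction}

An ad auction is individually fair if two users who attract similar bids are shown a similar mix of ads. Giving the slot to the highest bidder fails this test, since a small change in the bids can change the winner. A fair auction has to randomize, and a bid that is not the highest then has a chance of winning. This makes it tempting to submit many small bids in place of one large bid.

Removing that temptation limits how fair the auction can be. Suppose that two recruiters bid $2$ and $1$ for Dana, and $1$ and $2$ for Eli. On Dana, the first recruiter could pose as two firms that each bid $1$. A platform that ignores identities would see three equal bids and give this recruiter two thirds of the slot. To discourage the split, it must offer two thirds to the honest bid as well. The same holds for the second recruiter on Eli. So Dana and Eli see the first recruiter's ad with probabilities that differ by at least one third, however much utility the platform is prepared to give up.

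Chawla, Ilvento, and Jagadeesan~\cite{CIJ} include protection against splitting in their list of desirable properties of a fair auction. They obtain it by allocating in proportion to the $l$-th powers of the bids, for $l\ge1$. For fixed $l$, the fraction of the optimal utility that this guarantees decays polynomially in the number of advertisers. Two questions arise. Which fairness requirements are compatible with protection against splitting? When the two are compatible, how much utility can the platform keep?

\subsection*{Our Contributions}

We work in the model of~\cite{CIJ}. An advertiser's bids on two users at distance $d$ may differ by a factor of at most $f(d)$, and the allocations of these users must then differ by at most $d$. \emph{Total variation fairness} imposes this on every set of ads, and \emph{multiple-task fairness} imposes it on each single ad. The \emph{fair value} is the worst-case fraction of the unconstrained optimal utility that a mechanism obtains.

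\subsubsection*{A threshold and a characterization}
Split-proofness is compatible with total variation fairness exactly when $f(d)\le\frac{1+d}{1-d}$ for all $d$ (Theorem~\ref{thm:exist}). Equivalently, no split-proof mechanism is less sensitive than the one that allocates in proportion to the bids, at any bid ratio. For $f(d)=\frac{1+d}{1-d}$ this mechanism is the only fair and split-proof one, under either fairness notion, and slightly stricter bid ratio constraints allow only mechanisms close to it (Theorem~\ref{thm:rigid}).

\subsubsection*{Optimal split-proof mechanisms}
For the constraints $f_l(d)=(\frac{1+d}{1-d})^{1/l}$ of~\cite{CIJ} we prove matching upper and lower bounds on the fair value (Theorems~\ref{thm:tv} and~\ref{thm:mt}). With $\eta=l-1$, the results for $l\le 2$ are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
 & $l<1$ & $l=1$ & $1<l\le2$\\\hline
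Total variation & no mechanism & $2/(\sqrt k+1)$ & $\Theta\big(k^{-1/2}+\eta/\ln(e+\eta^2k)\big)$\\
Multiple-task & no mechanism & $2/(\sqrt k+1)$ & $\Theta\big(k^{-1/2}+\eta\ln(e/\eta)\big)$
\end{tabular}
\end{center}

For total variation fairness and any fixed $l>1$ we also find the leading constant: the optimum is $(1+o(1))(l-1)/\ln k$. A mechanism that ignores splitting can obtain $(1-o(1))\,l/\ln k$. In this sense \textbf{protection against splitting uses up one unit of the exponent $l$}. All of our mechanisms are monotone, so they admit truthful payments, and none of them uses the metric on users.

\subsection*{Outline for the rest of the paper}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:exist} treats existence and uniqueness. Sections~\ref{sec:tv} and~\ref{sec:mt} determine the fair value under the two fairness notions. Section~\ref{sec:comp} extends the mechanisms to several categories, and Section~\ref{sec:future} lists open questions. The appendices contain the proofs.

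\section{Related Work}\label{sec:related}

Individual fairness is due to Dwork et al.~\cite{DHPRZ}, and multiple-task fairness to Dwork and Ilvento~\cite{DI}. The closest work is~\cite{CIJ}, from which we take the model, the family $f_l$, and the splitting requirement. That paper shows that power mechanisms are nearly optimal among mechanisms that allocate in proportion to a fixed function of the bids. Its bounds for general mechanisms do not use splitting and do not tend to zero with $k$.

Chawla and Jagadeesan~\cite{CJ} introduced Inverse Proportional Allocation (IPA), which has multiple-task fairness and a fair value bounded below independently of $k$. Chawla, Rezvan, and Sauerberg~\cite{CRS} extended both families to several slots. IPA is not split-proof for any value of its parameter. On bids $(M,1)$ it gives the second advertiser positive probability, while on $(M/2,M/2,1)$ with $M$ large it gives that advertiser nothing.

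Epasto et al.~\cite{EMMZ} study Lipschitz soft-max functions without a splitting constraint. They show that additive error $\delta$ requires an $\ell_\infty$-to-$\ell_1$ Lipschitz constant of order $(\log k)/\delta$, so a logarithm is to be expected in our total variation bounds. What splitting changes is the dependence on $l$. The window rule inside our Mechanism~\ref{mech:window} is a bid-weighted version of their \textsc{LogPLSoftMax}. Random thresholds with a harmonic-sum analysis also appear in the work of Calinescu, Karloff, and Rabani~\cite{CKR}. Our upper bound combines a splitting inequality with two standard tools: integration by parts in the style of Stein~\cite{Stein}, and the formula for a trace as an average over random signs.

Splitting is well studied in claims problems~\cite{deFrutos,Ju,JMS} and for blockchain rewards~\cite{CPR,LS}. These works characterize the proportional rule by immunity to both splitting and merging, or to reallocation. Our Theorem~\ref{thm:rigid} is closest to that of Chen, Papadimitriou, and Roughgarden~\cite{CPR}. It keeps their symmetry, budget balance, and sybil-proofness axioms, and replaces collusion-proofness by fairness to users. Pan et al.~\cite{PMSM} study a different notion, in which false identities may submit arbitrary bids and payments are counted.

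\section{Advertising and Fairness Models}\label{sec:model}

Each user has one ad slot. Advertisers who bid zero on a user are treated as absent, so the bids form a vector $b\in\mathbb{R}_{>0}^n$ for some $n\ge1$. We write $B=\max_i b_i$ and $T=\sum_i b_i$.

A \textbf{mechanism} $p$ maps every such vector to a probability distribution $p(b)$ on $[n]$, and permuting the bids permutes the probabilities. In the terminology of~\cite{CIJ} it is metric-, history-, and identity-oblivious. It also always fills the slot, as the composition across categories in~\cite{CIJ} requires.\footnote{Some assumption of this kind is needed for a threshold to exist, since always leaving the slot empty is fair and split-proof.} It is \textbf{monotone} if $p_i(b)$ is nondecreasing in $b_i$. Its \textbf{fair value} with $k$ advertisers is
\[
R_k(p)=\inf_{n\le k}\ \inf_{b\in\mathbb{R}_{>0}^n}\ \frac{\sum_i b_i\,p_i(b)}{B}.
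\]
Utility is additive over users, so this is also the worst-case ratio over populations of users.

\subsection{Splitting}

\begin{definition}
A mechanism is \textbf{split-proof} if, whenever one bid $b_i$ is replaced by finitely many positive bids that sum to $b_i$, the new bids together receive probability at most $p_i(b)$.
\end{definition}

This is the property that~\cite{CIJ} derive from super-additivity. The bound on the sum cannot be dropped, since duplicating a bid in $(1,1)$ raises its share from $1/2$ to $2/3$ under every mechanism.

\subsection{Fairness of allocation}

A \textbf{bid ratio constraint} is a nondecreasing function $f:[0,1]\to[1,\infty]$ with $f(0)=1$ and $f(d)>1$ for $d>0$. For bid vectors $b,b'$ of equal length and distributions $q,q'$, let
\[
z(b,b')=\tfrac12\max_i\big|\ln(b_i/b_i')\big|,\qquad \TV(q,q')=\max_S|q(S)-q'(S)|=\tfrac12\norm{q-q'}_1 .
\]

\begin{definition}
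A mechanism has \textbf{total variation fairness} under $f$ if $e^{2z(b,b')}\le f(d)$ implies $\TV(p(b),p(b'))\le d$. It has \textbf{multiple-task fairness} under $f$ if the same hypothesis implies $|p_i(b)-p_i(b')|\le d$ for all $i$.
\end{definition}

This says that the allocation is fair for every metric on users and all bids that obey $f$.\footnote{We use the subset form of total variation fairness, which is the form used in the proofs of~\cite{CIJ}.} For $f_l(d)=(\frac{1+d}{1-d})^{1/l}$ with $l>0$, the two conditions become
\[
\TV(p(b),p(b'))\le\tanh(lz)\qquad\text{and}\qquad \max_i|p_i(b)-p_i(b')|\le\tanh(lz),\qquad z=z(b,b').
\]
We call such mechanisms \textbf{$l$-TV-fair} and \textbf{$l$-MT-fair}. The first condition implies the second. Let $\VTV(k,l)$ and $\VMT(k,l)$ be the suprema of $R_k(p)$ over split-proof mechanisms of each kind. For $l\ge1$ we write
\[
\eta=l-1,\qquad a=\min\{1,\eta\}.
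\]

The power mechanism $\pi^{(q)}_i(b)=b_i^q/\sum_j b_j^q$ of~\cite{CIJ} is monotone and $q$-TV-fair, and it is split-proof for $q\ge1$. We call $\pi=\pi^{(1)}$ the \textbf{proportional rule}. One bid of $1$ and $k-1$ bids of $k^{-1/(q+1)}$ show that $R_k(\pi^{(q)})=O(k^{-1/(q+1)})$.

\section{Existence and uniqueness}\label{sec:exist}

This section concerns feasibility alone. We first identify the bid ratio constraints that admit a split-proof mechanism, and then examine the weakest of them.

\begin{theorem}\label{thm:exist}
A split-proof mechanism with total variation fairness under $f$ exists if and only if $f(d)\le\frac{1+d}{1-d}$ for all $d\in[0,1)$.
\end{theorem}

The example in the introduction works when the ratio of the two bids is an integer. For a general ratio $t$ we use random bids. An exponential bid of mean $t$ is the sum of a random number of exponential bids of mean $1$, so a strong advertiser can split into pieces that look exactly like its weak competitors.

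\begin{theorem}\label{thm:rigid}
If $l<1$, no split-proof mechanism is $l$-MT-fair. If $l\ge1$, every split-proof $l$-MT-fair mechanism satisfies
\begin{equation}\label{eq:stab}
p_i(b)\ \ge\ \pi_i(b)\Big(1-2\eta\ln\frac{e}{\pi_i(b)}\Big)\qquad\text{for all }b\text{ and }i.
\end{equation}
In particular, the proportional rule is the only split-proof $1$-MT-fair mechanism, and
\[
\VTV(k,1)=\VMT(k,1)=\frac{2}{\sqrt k+1}.
\]
\end{theorem}

The proof tracks the largest amount by which any advertiser falls short of its proportional share. An advertiser who holds most of the total bid can split off copies of all its competitors, so its shortfall is at most half of the largest one. Fairness then compares any other advertiser with one who holds most of the total bid. At $l=1$ this comparison loses nothing, and the largest shortfall must be zero.

\section{Total variation fairness}\label{sec:tv}

Our main result describes how the fair value grows once $l$ exceeds $1$.

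\begin{theorem}\label{thm:tv}
For all $k\ge1$ and $l\ge1$, with absolute implied constants,
\[
\VTV(k,l)=\Theta\Big(\frac1{\sqrt k}+\min\Big\{1,\frac{\eta}{\ln(e+a^2k)}\Big\}\Big).
\]
For every fixed $l>1$,
\[
\lim_{k\to\infty}\ \VTV(k,l)\,\ln k=l-1 .
\]
Both statements remain true if only monotone mechanisms are allowed.
\end{theorem}

Section~\ref{sec:upper} gives the upper bound and Section~\ref{sec:mechs} gives the mechanisms.

\subsection{Upper bound on fair value}\label{sec:upper}

\begin{lemma}\label{lem:upper}
There are a constant $c>0$ and a function $\psi$ on $[1,\infty)$, with $\psi(m)\ge c\ln(e+m)$ and $\psi(m)\ge(1-o(1))\ln m$, such that the following holds. If $l\ge1$, $k\ge4$, and $k^{-1/2}\le\delta\le1/2$, then every split-proof $l$-TV-fair mechanism satisfies
\[
R_k(p)\le\frac{\eta+24\delta}{\psi(\delta^2k)} .
\]
\end{lemma}

Consider the total sensitivity $\sum_i b_i\,\partial p_i/\partial b_i$. Fairness bounds it by $l$. When most bids are exponentially distributed, split-proofness already forces its mean to be about $1$. We add a thin tail of high bids, chosen so that utility earned from the tail must be paid for out of the remaining $l-1$. The proof uses only vectors with at most $k$ bids. The bound therefore holds even if the platform caps the number of identities at $k$.

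\subsection{Split-proof mechanisms with high fair value}\label{sec:mechs}

\subsubsection*{The optimal order}
A single power mechanism loses a power of $k$, but a lottery between two of them is optimal up to a constant.

\begin{mech}\label{mech:two}
Let $\Lambda=\ln(e+a^2k)$ and $q=1+\max\{\Lambda,\eta\}$. Use $\pi^{(q)}$ with probability $\eta/(q-1)$, and use $\pi$ otherwise.
\end{mech}

\begin{lemma}\label{lem:two}
Mechanism~\ref{mech:two} is monotone, split-proof, and $l$-TV-fair. Its fair value with $k$ advertisers is at least $\max\{k^{-1/2},\,e^{-1}\min\{1,\eta/\Lambda\}\}$.
\end{lemma}

\subsubsection*{The optimal constant}
To reach the constant $l-1$ we use random reserves. \emph{Allocating with reserve $\rho\le B$} means discarding the bids below $\rho$ and applying the proportional rule to the rest.

\begin{lemma}\label{lem:reserve}
Let $\xi$ be a random seed that is independent of the bids. If $\rho(B,T,\xi)\in[0,B]$ is nondecreasing in $B$, then allocating with reserve $\rho(B,T,\xi)$ is split-proof.
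\end{lemma}

A reserve costs more fairness in a crowded market, so it should be used less often there. The number of bids is an unsafe measure of crowding, because any advertiser can change it. We use $T/B$, which only the highest bidder can change by splitting.

\begin{mech}\label{mech:window}
Let $l>1$ and $0<\gamma\le1/4$, and set
\[
W=\ln\frac1\gamma,\qquad h_0=\frac{2lW}{\gamma},\qquad \varepsilon(h)=\frac{(1-\gamma)\,\eta\,W}{h+h_0}.
\]
With probability $\varepsilon(\ln(T/B))$, allocate with reserve $Be^{-WU}$, where $U$ is uniform on $[0,1]$. Otherwise use $\pi$.
\end{mech}

\begin{lemma}\label{lem:window}
Mechanism~\ref{mech:window} is monotone, split-proof, and $l$-TV-fair. For every $k$, its fair value is at least $(1-\gamma)^2\eta/(\ln k+h_0)$.
\end{lemma}

\subsection{Discussion}
Mechanism~\ref{mech:window} does not need to know $k$. Most of the time it runs the proportional rule, which contributes almost nothing to its worst-case utility and serves only to deter splitting. If splitting is not a concern, the uniform distribution can take the place of $\pi$, and the numerator $l-1$ becomes $l$ (Appendix~\ref{app:window}). So the factor $l-1$ in Theorem~\ref{thm:tv} is caused by splitting, and fairness alone does not force it.

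\section{Multiple-task fairness}\label{sec:mt}

Without split-proofness, multiple-task fairness permits a constant fair value for every $l>0$. Indeed, IPA with parameter $l/4$ has constant fair value and changes each probability by at most $1-e^{-lz}\le\tanh(lz)$~\cite{CJ}. By Theorem~\ref{thm:rigid}, protection against splitting therefore costs a factor of order $\sqrt k$ at $l=1$. For each $l>1$ the cost stays bounded as $k$ grows.

\begin{theorem}\label{thm:mt}
For all $k\ge1$ and $l>1$, with absolute implied constants,
\[
\VMT(k,l)=\Theta\Big(\frac1{\sqrt k}+a\ln\frac ea\Big).
\]
This remains true if only monotone mechanisms are allowed.
\end{theorem}

The upper bound comes from~\eqref{eq:stab}. That inequality also suggests the mechanism: an advertiser with proportional share $s$ may be discarded with probability of order $\eta\ln(1/s)$. We have not optimized the constants.

\begin{mech}\label{mech:mt}
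Let $l>1$, and let $U_1,U_2$ be independent and uniform on $[0,1]$. With probability $1/72$, allocate with reserve $\min\{BU_1,\,TU_2^{1/a}\}$. Otherwise use $\pi$.
\end{mech}

\begin{lemma}\label{lem:mt}
Mechanism~\ref{mech:mt} is monotone, split-proof, and $l$-MT-fair. For every $k$, its fair value is at least $\max\{k^{-1/2},\,\frac{a}{576}\ln\frac ea\}$.
\end{lemma}

\section{Compositional fairness}\label{sec:comp}

Suppose now that advertisers are divided into categories, each with its own metric, and that each user names a set of preferred categories. For $\beta\ge1$, an allocation is \emph{$\beta$-inter-category envy-free} if every user receives her preferred categories with at least $1/\beta$ times the probability with which any other user receives them. If in addition the conditional distribution within each category is total variation fair, then the allocation is \emph{$\beta$-compositionally fair}~\cite{CIJ}.

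Let the bid of a category be its highest bid, which we assume is positive. We use two rules from~\cite[Section~5]{CIJ} for choosing a category.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Choosing the preferred category with the highest bid is $1$-inter-category envy-free.
\item If preferred sets have size at most $C$, the equal-spread mechanism is $\beta$-inter-category envy-free. It gives the highest-bidding category probability $(1+\beta^{-1}+\dots+\beta^{-C})^{-1}$. Every other category gets at most this much, in an amount that does not otherwise depend on the bids.
\end{enumerate}

\begin{corollary}\label{cor:comp}
Suppose that every category has at most $k$ advertisers and that all bids obey $f_l$, where $l>1$. Choose a category by (a) or (b), breaking ties in a fixed order, and run Mechanism~\ref{mech:window} within it. The result is $\beta$-compositionally fair, with $\beta=1$ for (a), and no advertiser gains by splitting within its category. Let $r=(1-\gamma)^2\eta/(\ln k+h_0)$. With (a), the utility from each user is at least $r$ times the highest bid in her preferred categories. With (b), the fair value is at least $r/(1+\beta^{-1}+\dots+\beta^{-C})$.
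\end{corollary}

For fixed $l>1$, this replaces the factor of order $k^{-1/l}$ in the composition theorems of~\cite{CIJ} by one of order $1/\ln k$.

\section{Future work}\label{sec:future}

\begin{itemize}[leftmargin=*]
\item \textit{Other bid ratio constraints.} The proof of Theorem~\ref{thm:exist} uses fairness for sets of advertisers. We do not know whether the same pointwise threshold holds for multiple-task fairness.
\item \textit{Costly identities.} Our arguments for existence and uniqueness allow a bid to be split into many pieces. It would be useful to know how the threshold moves if each identity carries a fee.
\item \textit{Several slots.} When each advertiser can hold at most one of several slots, splitting also evades that limit. This setting seems to need a different definition.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:exist}}

\subsection{Elementary facts}\label{app:facts}

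Suppose that an event has odds $o$ under one distribution and odds at least $e^{-4z}o$ under another. Its probability then drops by at most
\begin{equation}\label{eq:odds}
\phi_z(o)=\frac{o}{1+o}-\frac{o}{e^{4z}+o}\ \le\ \tanh z .
\end{equation}
The inequality holds because $\phi_z$ increases up to $o=e^{2z}$, where it equals $\tanh z$, and decreases afterwards. Under $\pi^{(q)}$ the odds of any set of advertisers change by a factor of at most $e^{4qz}$. This gives the bound of~\cite{CIJ} that $\pi^{(q)}$ is $q$-TV-fair, for every real $q>0$.

From $e^{2u}\ge1+2u$ we get, for $u\ge0$,
\begin{equation}\label{eq:tanh}
\tanh u\ \ge\ \frac{u}{1+u}\ \ge\ \max\Big\{u(1-u),\ \tfrac12\min\{1,u\}\Big\}.
\end{equation}
For $l\ge1$ and $z\ge0$ we also have
\begin{equation}\label{eq:gap}
\tanh(\eta z)\,(1-\tanh z)\ \le\ \tanh(lz)-\tanh z\ \le\ \eta z\,(1-\tanh^2z)\ \le\ \eta/2 .
\end{equation}
The first inequality follows from the identity $\tanh(lz)-\tanh z=\tanh(\eta z)(1-\tanh z\tanh(lz))$, the second from concavity, and the third from $\cosh^2z\ge1+z^2\ge2z$.

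Finally,
\begin{equation}\label{eq:prop}
R_k(\pi)=\frac2{\sqrt k+1}\ \ge\ \frac1{\sqrt k}.
\end{equation}
To see this, let $r=2/(\sqrt k+1)$ and scale so that $B=1$. Then $\sum_i(b_i^2-rb_i)\ge1-r-(k-1)r^2/4=0$, with equality at $(1,r/2,\dots,r/2)\in\mathbb{R}^k$.

\subsection{Existence}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
If $f\le f_1$, the proportional rule has the required properties.

Conversely, let $p$ be split-proof with total variation fairness under $f$. It is continuous, because $f(d)>1$ for all $d>0$. Fix $d\in(0,1)$ and a finite $t$ with $1<t\le f(d)$. It suffices to show that $d\ge(t-1)/(t+1)$.

Draw $n$ \emph{high} bids from the exponential distribution of mean $t$ and $r$ \emph{low} bids from the exponential distribution of mean $1$, all independently. Let $H(n,r)$ be the expected total probability of the high bids. Dividing the high bids by $t$ and multiplying the low bids by $t$ exchanges the roles of the two groups. The first group then has expected probability $1-H(r,n)$, so fairness gives
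\begin{equation}\label{eq:swap}
H(n,r)+H(r,n)-1\le d .
\end{equation}

A high bid is distributed as $E_1+\dots+E_N$, where the $E_j$ are independent exponentials of mean $1$ and $N$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $t$. Split one high bid into these pieces. Given $N$, the new vector consists of $n-1$ high bids and $r+N$ low bids, all independent. Split-proofness and symmetry give
\begin{equation}\label{eq:geo}
H(n,r)\ \ge\ \E\Big[N\cdot\frac{n}{r+N}\,\big(1-H(n-1,r+N)\big)\Big].
\end{equation}

Let $\bar H$ be the average of $H$ over the box $Q=\{K^2+1,\dots,K^2+K\}^2$. On $Q$ we have $n/(r+N)\ge1-(N+1)/K$. The translate of $Q$ by $(-1,N)$ covers all but a fraction $(N+1)/K$ of $Q$. Since $0\le H\le1$, averaging~\eqref{eq:geo} over $Q$ gives
\[
\bar H\ \ge\ t\,(1-\bar H)-\frac{2\,\E[N(N+1)]}{K}.
\]
Hence $\bar H\ge t/(t+1)-o(1)$ as $K\to\infty$. Averaging~\eqref{eq:swap} gives $d\ge2\bar H-1$, and so $d\ge(t-1)/(t+1)$.
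\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $p$ be split-proof and $l$-MT-fair. Splitting and symmetry give $p_1(2,1)\ge2/3$ and $p_1(1,2)\le1/3$. Fairness then requires $1/3\le(2^l-1)/(2^l+1)$, that is, $l\ge1$.

Let $D=\sup(\pi_i(b)-p_i(b))$, where the supremum is over bid vectors of all lengths and all $i$. Then $0\le D\le1$. A sole bidder has no shortfall, so fix $b$ and $i$ with $s=\pi_i(b)<1$. Let $c$ be the vector of the other bids, whose sum is $(1-s)T$.

\emph{Case $s\ge1/2$.} Write $b_i=m(1-s)T+r$ with $m$ an integer and $0\le r<(1-s)T$. Then $m+1=\lfloor1/(1-s)\rfloor\ge2$. Split $b_i$ into $m$ copies of $c$ and, if $r>0$, one further bid $r$. The bid $r$ receives at least $r/T-D$. The $m+1$ copies of $c$ now present receive equal totals. So the original copy receives at most
\[
\frac{1-r/T+D}{m+1}=1-s+\frac{D}{m+1}.
\]
The pieces of $b_i$ receive the rest, and split-proofness gives
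\begin{equation}\label{eq:major}
s-p_i(b)\le\frac{D}{\lfloor1/(1-s)\rfloor}.
\end{equation}

\emph{Case $s<1/2$.} Let $t=(1-s)/s$. Form $b'$ by multiplying $b_i$ by $t$ and dividing the other bids by $t$. Then $\pi_i(b')=1-s$, and $z=z(b,b')=\frac12\ln t$ satisfies $\tanh z=1-2s$. Fairness and~\eqref{eq:major} for $b'$ give $p_i(b)\ge1-s-D/\lfloor1/s\rfloor-\tanh(lz)$. Equivalently,
\begin{equation}\label{eq:minor}
s-p_i(b)\le\frac{D}{\lfloor1/s\rfloor}+\tanh(lz)-\tanh z .
\end{equation}

By~\eqref{eq:gap}, the two cases give $D\le D/2+\eta/2$, so $D\le\eta$. Now substitute this bound back. If $s\ge1/2$, then~\eqref{eq:major} gives $s-p_i(b)\le\eta/2\le2\eta s\ln(e/s)$. If $s<1/2$, then $\lfloor1/s\rfloor\ge1/(2s)$, and~\eqref{eq:gap} gives
\[
\tanh(lz)-\tanh z\le2\eta s(1-s)\ln t\le2\eta s\ln(1/s).
\]
So~\eqref{eq:minor} also gives $s-p_i(b)\le2\eta s\ln(e/s)$. This proves~\eqref{eq:stab}.

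At $l=1$ we obtain $p(b)\ge\pi(b)$ coordinatewise, and both vectors sum to $1$. The fair value is given by~\eqref{eq:prop}.
\end{proof}

\section{Proofs for Section~\ref{sec:tv}}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Draw the bids independently as follows. With probability $1-\delta$ a bid is \emph{ordinary} and has density $e^{-x}$. With probability $\delta$ it is \emph{special} and has density
\[
\sigma(x)=Z^{-1}\min\{1,x^{-2}\}\,e^{-\delta x},\qquad x>0 .
\]
Since $\delta\le1/2$, the normalizing constant satisfies $3/4\le Z\le2$. The mechanism sees the bids but not these labels. Write $\E_n$ for expectation with $n$ bids, and define
\[
P_n=\E_n\sum_{i\text{ ordinary}}p_i,\quad
A_n=\E_n\sum_{i\text{ ordinary}}b_ip_i,\quad
A_n'=\E_n\sum_{i\text{ special}}b_ip_i,\quad
\nu_n=\E_n\sum_{i\text{ special},\ b_i<1}p_i .
\]
The expected utility is $A_n+A_n'$. Given all the bids, a bid $x<1$ is special with probability at most $\delta\sigma(x)/((1-\delta)e^{-x})\le8e\delta/3\le8\delta$. Hence $\nu_n\le8\delta$.

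\emph{Step 1: fairness.} Since $\tanh u\le u$, the map $\ln b\mapsto p(b)$ is $l$-Lipschitz from $\ell_\infty$ to $\ell_1$. It therefore has a Jacobian $J$ almost everywhere. For a uniformly random sign vector $v$,
\[
\sum_i b_i\frac{\partial p_i}{\partial b_i}=\operatorname{tr}J=\E_v[v^\top Jv]\le\E_v\norm{Jv}_1\le l .
\]
Take expectations, condition on the labels, and integrate the $i$-th term by parts in $b_i$. For either density $g$, the function $xg(x)$ is absolutely continuous and vanishes at $0$ and $\infty$. The $i$-th term thus becomes the expectation of $p_i$ times $-(xg)'/g$, evaluated at $x=b_i$. This factor is $x-1$ for an ordinary bid. For a special bid it is $\delta x-1$ when $x<1$ and $\delta x+1$ when $x>1$. Therefore
\[
(A_n-P_n)+\delta A_n'+(1-P_n)-2\nu_n\le l,
\]
which gives
\begin{equation}\label{eq:trace}
A_n+\delta A_n'\le\eta+2P_n+16\delta .
\end{equation}

\emph{Step 2: splitting.} The function $xe^{-x}$ is the density of the sum of two independent ordinary bids. Splitting this sum into its two terms gives
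\[
\E_n[b_1p_1\mid1\text{ is ordinary}]\ \ge\ \E_{n+1}[p_1+p_2\mid1,2\text{ are ordinary}].
\]
By symmetry the left side is $A_n/(n(1-\delta))$, and the right side is $2(1-\delta)^{-2}\,\E_{n+1}[p_1\mathbf 1\{1,2\text{ are ordinary}\}]$. Let $N$ be the number of special bids among $n+1$ bids. Each ordinary bid is accompanied by $n-N$ other ordinary bids, so
\begin{align}
A_n&\ge2n\,\E_{n+1}\big[p_1\mathbf 1\{1,2\text{ are ordinary}\}\big]
=\frac2{n+1}\,\E_{n+1}\Big[(n-N)\sum_{i\text{ ordinary}}p_i\Big]\notag\\
&\ge2P_{n+1}-\frac2{n+1}-2\delta .\label{eq:split}
\end{align}

\emph{Step 3: choosing $n$.} The $\lceil k/2\rceil$ differences $P_n-P_{n+1}$ with $\lfloor k/2\rfloor\le n\le k-1$ sum to at most $1$. Fix an $n$ in this range with $P_n-P_{n+1}\le2/k$. Since $1/k\le\delta^2\le\delta/2$, inequality~\eqref{eq:split} gives $A_n\ge2P_n-8/k-2\delta\ge2P_n-6\delta$. Hence $(1-\delta)A_n\ge2P_n-8\delta$. Subtracting this from~\eqref{eq:trace} gives
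\begin{equation}\label{eq:util}
\delta\,(A_n+A_n')\le\eta+24\delta .
\end{equation}

\emph{Step 4: the highest bid.} For $y\ge1$,
\[
\Pr[\delta b_1>y]\ \ge\ \frac{\delta^2}2\int_y^{y+1}u^{-2}e^{-u}\,du\ \ge\ \frac{\delta^2e^{-y}}{4(y+1)^2}.
\]
Since $n\ge k/3$, it follows that $\delta\,\E_n[B]\ge\psi(\delta^2k)$, where
\[
\psi(m)=\sup_{y\ge1}\ y\Big(1-\exp\Big(-\frac{me^{-y}}{12(y+1)^2}\Big)\Big).
\]
The choice $y=\ln m-3\ln\ln m$ shows that $\psi(m)\ge(1-o(1))\ln m$. As $\psi$ is positive and nondecreasing, we also have $\psi(m)\ge c\ln(e+m)$ on $[1,\infty)$ for some $c>0$. Finally $R_k(p)\,\E_n[B]\le A_n+A_n'$, and~\eqref{eq:util} completes the proof.
\end{proof}

\subsection{The two-power mechanism}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Monotonicity and split-proofness are preserved by mixtures with fixed weights. Let $\theta=\eta/(q-1)=\min\{1,\eta/\Lambda\}$. Then $(1-\theta)+\theta q=l$, so concavity gives $(1-\theta)\tanh z+\theta\tanh(qz)\le\tanh(lz)$. This proves fairness.

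Take at most $k$ bids with $B=1$, and let $S_r=\sum_i b_i^r\ge1$. The utility of $\pi^{(r)}$ is $u_r=S_{r+1}/S_r$. Since $\ln S_r$ is convex in $r$, we have $u_q\ge u_1$. So the mixture has utility at least $\max\{u_1,\theta u_q\}$. By Cauchy--Schwarz, $u_1\ge\sqrt{S_2/k}\ge k^{-1/2}$.

If $S_2\le e^\Lambda$, then convexity and $q\ge2$ give $u_q\ge(S_{q+1}/S_2)^{1/(q-1)}\ge1/e$. Otherwise $k\ge S_2>a^2k$. This forces $a=\eta<1$ and gives $u_1\ge\eta\ge\theta$. In both cases the utility is at least $\theta/e$.
\end{proof}

\subsection{Random reserves}\label{app:window}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
Fix $\xi$. The splitting advertiser's share is $y/(y+y')$, where $y$ is the sum of its surviving bids and $y'$ is the sum of the other surviving bids. A split preserves $T$. If it also preserves $B$, then the reserve and $y'$ are unchanged and $y$ does not increase. If it lowers $B$, then the advertiser held the highest bid, all of which survived, so again $y$ does not increase. In this case the reserve does not increase, so $y'$ does not decrease.
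\end{proof}

Let the \emph{window rule} $w(b)$ be the expected allocation with reserve $Be^{-WU}$. We use the coordinates $x=\ln b$. The rule $w$ is continuous, since for each $b$ the reserve almost surely differs from every bid. It is smooth on each open cell of the arrangement of hyperplanes $x_i=x_j$ and $x_i=x_j-W$. For such functions, a bound on the derivative within the cells is a global Lipschitz bound. Below, $\partial$ is the derivative in $x$ along a direction $v$ with $\norm v_\infty\le1$.

\begin{proposition}\label{prop:lip}
Within each cell, $\norm{\partial w}_1\le1+(h+5)/W$, where $h=\ln(T/B)$.
\end{proposition}

\begin{proof}
Order the bids so that $x_1>\dots>x_m>x_1-W$ and all other coordinates are below $x_1-W$. Let $Z_j=b_1+\dots+b_j$, and let $u^j=(b_1,\dots,b_j,0,\dots,0)/Z_j$. Then
\begin{equation}\label{eq:w}
w=\frac1W\Big(\sum_{j<m}(x_j-x_{j+1})\,u^j+(x_m-x_1+W)\,u^m\Big).
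\end{equation}
This is a convex combination. Each $u^j$ is a proportional rule, so $\norm{\partial u^j}_1\le1$. Differentiating the vectors $u^j$ therefore contributes at most $1$. Differentiating the coefficients contributes
\[
\frac1W\big(v_1(u^1-u^m)+g\big),\qquad\text{where } g=\sum_{j=2}^m v_j\,(u^j-u^{j-1}).
\]
It remains to show that $\norm g_1\le h+3$.

Set $c_i=b_i/Z_i\le1/i$ and $\mu_i=Z_i\sum_{j=i+1}^m v_j\,(1/Z_{j-1}-1/Z_j)$. Then $g_1=-\mu_1$ and $\mu_m=0$, and for $2\le i\le m$,
\[
g_i=c_i(v_i-\mu_i),\qquad \mu_{i-1}=\mu_i+c_i(v_i-\mu_i).
\]
The recurrence shows that $|\mu_i|\le1$ and that $\mu_{i-1}^2-\mu_i^2\le2c_iv_i\mu_i+4c_i^2$. Summing over $i$ gives
\[
-\sum_{i=2}^m c_iv_i\mu_i\le2\sum_{i=2}^m c_i^2\le2 .
\]
Since $v_i,\mu_i\in[-1,1]$, we have $|v_i-\mu_i|\le1-v_i\mu_i$. Also $\sum_{i=2}^m c_i\le\sum_{i=2}^m\ln(Z_i/Z_{i-1})\le h$. Hence $\norm g_1\le1+h+2$.
\end{proof}

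\begin{proof}[Proof of Lemma~\ref{lem:window}]
The mechanism is $p=\pi+\varepsilon(h)(w-\pi)$ with $h=\ln(T/B)$. Since $W\ge1$, we have $h_0\ge8W\ge5+3W$. In particular $|\varepsilon'|\le\varepsilon/4$. We also have $\varepsilon\le\varepsilon(0)\le\gamma\eta/(2l)$.

\emph{Splitting.} The reserve can be written as $Be^{-WU}\,\mathbf 1\{U'\le\varepsilon(\ln(T/B))\}$, with $U'$ an independent uniform variable. This is nondecreasing in $B$, so Lemma~\ref{lem:reserve} applies.

\emph{Fair value.} The winning bid is at least the reserve, and $\E[e^{-WU}]=(1-\gamma)/W$. With at most $k$ bids we have $h\le\ln k$. So the fair value is at least $\varepsilon(\ln k)(1-\gamma)/W$, as claimed.

\emph{Fairness.} We have $|\partial h|\le2$, $\norm{\partial\pi}_1\le1$, and $\norm{w-\pi}_1\le2$. Proposition~\ref{prop:lip} then gives
\begin{equation}\label{eq:der}
\norm{\partial(p-\pi)}_1\le\varepsilon\Big(2+\frac{h+5}W\Big)+4|\varepsilon'|\le\varepsilon\,\frac{h+5+3W}{W}\le(1-\gamma)\eta .
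\end{equation}
Let $z=z(b,b')$. Integrating~\eqref{eq:der} gives $\TV(p(b),p(b'))\le\tanh z+(1-\gamma)\eta z$. If $z\le\gamma/l$, this is enough, because~\eqref{eq:tanh} and~\eqref{eq:gap} give
\[
\tanh(lz)-\tanh z\ge\eta z(1-\eta z)(1-z)\ge\eta z(1-lz)\ge(1-\gamma)\eta z .
\]
If $z>\gamma/l$, we use instead that $p\ge(1-\varepsilon(0))\pi$ coordinatewise. This gives
\[
\TV(p(b),p(b'))=1-\sum_i\min\{p_i(b),p_i(b')\}\le\tanh z+\varepsilon(0)(1-\tanh z).
\]
Here $\varepsilon(0)\le\gamma\eta/(2l)\le\tanh(\eta z)$ by~\eqref{eq:tanh}, so~\eqref{eq:gap} again gives the bound $\tanh(lz)$.

\emph{Monotonicity.} Raising the highest bid raises $B$ and does not raise $h$. For every seed the reserve therefore does not fall, and that bid still survives, so its share does not fall. Now let $i$ be any other advertiser, and differentiate in $x_i$ within a cell. In~\eqref{eq:w} we have $u^j_i\le1/2$, so $\partial u^j_i=u^j_i(1-u^j_i)\ge u^j_i/2$. The coefficients contribute $c_i/W\ge0$ to $\partial w_i$ if $i\le m$, and zero otherwise. Thus $\partial w_i\ge w_i/2$. Since $\partial h=\pi_i$ and $\varepsilon'<0$,
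\[
\partial p_i=(1-\varepsilon)\,\partial\pi_i+\varepsilon\,\partial w_i+\varepsilon'\pi_i(w_i-\pi_i)\ge\frac{\varepsilon w_i}2-|\varepsilon'|w_i\ge0 .
\]
Continuity extends monotonicity across the cells.
\end{proof}

For the comparison at the end of Section~\ref{sec:tv}, replace $\pi$ by the uniform distribution in the formula for $p$, and replace $\eta$ by $l$ in the definition of $\varepsilon$. The computation~\eqref{eq:der} now gives $\norm{\partial p}_1\le(1-\gamma)l$, and we have $\varepsilon(0)\le\gamma/2$. So $\TV(p(b),p(b'))\le\min\{(1-\gamma)lz,\gamma/2\}\le\tanh(lz)$ by~\eqref{eq:tanh}. This $l$-TV-fair mechanism has fair value at least $(1-\gamma)^2l/(\ln k+h_0)$.

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
The lower bound in the first statement is Lemma~\ref{lem:two}. For the upper bound, the fair value never exceeds $1$, so we may assume $k\ge4$. If $a\le k^{-1/2}$, then $\eta=a$, and Lemma~\ref{lem:upper} with $\delta=k^{-1/2}$ gives $O(k^{-1/2})$. Otherwise take $\delta=\min\{a,1/2\}$. Then $a/2\le\delta\le\eta$, and the lemma gives $O(\eta/\ln(e+a^2k))$.

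Now fix $l>1$. Lemma~\ref{lem:upper} with $\delta=1/\ln k$ gives $\limsup_k\VTV(k,l)\ln k\le\eta$. Lemma~\ref{lem:window} gives $\liminf_k\VTV(k,l)\ln k\ge(1-\gamma)^2\eta$ for every $\gamma\in(0,1/4]$.
\end{proof}

\section{Proofs for Section~\ref{sec:mt}}

\begin{proof}[Proof of Lemma~\ref{lem:mt}]
Split-proofness follows from Lemma~\ref{lem:reserve}. For fixed $U_1,U_2$, raising $b_i$ does not lower the reserve $\rho$ and does not raise $\rho/b_i$. So advertiser $i$ keeps surviving and no new competitor survives. This proves monotonicity.

\emph{Fair value.} Discarding the lowest bids cannot reduce the utility of the proportional rule. So the utility is at least that of $\pi$, which is at least $B\max\{k^{-1/2},B/T\}$. If $B/T\ge\sqrt{a/e}$ we are done, because $a\ln(e/a)\le\sqrt{ea}$. Otherwise, since $a\ln(e/a)\le1$,
\[
\Pr[TU_2^{1/a}\ge B]=1-(B/T)^a\ge1-e^{-\frac a2\ln(e/a)}\ge\frac a4\ln\frac ea .
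\]
On this event the reserve is $BU_1$, which has mean $B/2$. The utility is thus at least $\frac1{72}\cdot\frac B2\cdot\frac a4\ln\frac ea$.

\emph{Fairness.} Fix $b,b'$ and $i$, and let $z=z(b,b')$. It suffices to show that $p_i(b')-p_i(b)\le\tanh(lz)$. The mechanism is invariant under scaling all bids, so we may multiply $b$ by $e^{-2z}$ and assume that
\[
b_j\le b_j'\le e^{4z}b_j\qquad\text{for all }j .
\]
The same inequalities then hold between $B$ and $B'$, and between $T$ and $T'$.

We couple the two reserves. Let $U_1,\dots,U_4$ be independent uniform variables, and set $X'=B'U_1$ and $Y'=T'U_2^{1/a}$. Let $X=X'$ if $X'\le B$, and $X=BU_3$ otherwise. Let $Y=Y'$ if $Y'\le T$, and $Y=TU_4^{1/a}$ otherwise. Then $\rho=\min\{X,Y\}$ and $\rho'=\min\{X',Y'\}$ have the correct distributions for $b$ and $b'$.

Let $I=(b_i,b_i']$, and call an outcome \emph{good} if $\rho=\rho'\notin I$. In a good outcome, advertiser $i$ survives for both users or for neither, and every competitor who survives at $b$ also survives at $b'$. So the odds of $i$ rise by a factor of at most $e^{4z}$. By~\eqref{eq:odds}, its share rises by at most $\tanh z$.

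Every bad outcome lies in one of two events:
\[
\text{(i)}\ \ Y'\in(T,T']\cup I,\qquad\qquad\text{(ii)}\ \ X'\in(B,B']\cup I\ \text{ and }\ Y'>b_iU_3 .
\]
Indeed, suppose that neither holds. Then $Y=Y'\notin I$. If $X'\notin(B,B']\cup I$, then also $X=X'\notin I$, and the outcome is good. Otherwise $Y'\le b_iU_3\le X\le X'$, so $\rho=\rho'=Y'$, and the outcome is again good.

The densities of $\ln X'$ and $\ln Y'$ are at most $1$ and $a$, and each of the intervals above has logarithmic length at most $4z$. Moreover,
\[
\Pr[Y'>b_iU_3]\le a\,\E\ln\frac{T'}{b_iU_3}\le a\Big(1+4z+\ln\frac1{\pi_i(b')}\Big).
\]
The two conditions in (ii) are independent, so
\begin{equation}\label{eq:bad}
\Pr[\text{bad}]\le8az+\min\{1,8z\}\cdot\min\Big\{1,\ a\Big(1+4z+\ln\frac1{\pi_i(b')}\Big)\Big\}.
\end{equation}

\emph{Case $\pi_i(b')\ge1/4$.} Since $1+\ln4\le5/2$, the bound~\eqref{eq:bad} is at most $8az+20az+4az=32az$. Use the same coin for both users to decide whether a reserve is applied. The probability that a reserve is applied and the outcome is bad is at most $\min\{1,32az\}/72\le\tanh(\eta z)$, by~\eqref{eq:tanh}. In all other outcomes the share of $i$ rises by at most $\tanh z$. By~\eqref{eq:gap},
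\[
p_i(b')-p_i(b)\le\tanh z+\tanh(\eta z)(1-\tanh z)\le\tanh(lz).
\]

\emph{Case $\pi_i(b')<1/4$.} The odds of $i$ under $\pi(b')$ are below $1/3$, and $\phi_z$ is increasing on $[0,1]$. Hence
\[
\pi_i(b')-\pi_i(b)\le\phi_z(1/3)=\frac34\cdot\frac{e^{4z}-1}{1+3e^{4z}}\le\frac34\tanh z,
\]
where the last step uses $(e^{2z}+1)^2\le1+3e^{4z}$. The bound~\eqref{eq:bad} is at most $16z$. So when a reserve is applied, the expected share of $i$ rises by at most $\min\{1,17z\}\le18z/(1+z)\le18\tanh z$. Altogether,
\[
p_i(b')-p_i(b)\le\Big(\frac34+\frac{18}{72}\Big)\tanh z=\tanh z\le\tanh(lz).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mt}]
The lower bound is Lemma~\ref{lem:mt}. The upper bound is trivial for $\eta\ge1$, so let $\eta<1$. Summing~\eqref{eq:stab} over the advertisers with $p_i<\pi_i$ gives, for any $n$ bids,
\[
\TV(p(b),\pi(b))\le2\eta\sum_i\pi_i(b)\ln\frac e{\pi_i(b)}\le2\eta(1+\ln n).
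\]
Applying this to the vector that attains $R_n(\pi)$ in~\eqref{eq:prop} gives $R_k(p)\le2/\sqrt n+2\eta(1+\ln n)$ for every $n\le k$. Take $n=\min\{k,\lceil\eta^{-2}\rceil\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:comp}}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Mechanism~\ref{mech:window} fills the slot, so each category receives exactly the probability assigned by (a) or (b). This gives envy-freeness. By Lemma~\ref{lem:window}, the conditional distribution in each category is total variation fair and earns at least $r$ times the bid of that category. Both utility bounds follow.

A split within a category does not raise the bid of that category and leaves the other categories unchanged. Under either rule, the probability of the category therefore does not rise. By Lemma~\ref{lem:window}, the advertiser's conditional share does not rise either.
\end{proof}

\end{document}
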